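# Identification and Minimax Estimation of an Everywhere-Censored Location Function From a Rough Scale

Claude

*Autonomous unpublished manuscript*

In the censored location-scale model of Chen, Dahl, and Khan, a location function that lies below the censoring point everywhere is not identified. That conclusion places location and scale in the same smoothness class. We ask what can be learned when the location is the smoother of the two. With regressors on $[0,1]^d$, an everywhere-censored $\beta$-Hölder location is identified exactly when the scale is not $\beta$-Hölder. We then find the minimax rate when the scale is $\gamma$-Hölder, $\gamma<\beta$, and is no smoother than this on at least a fraction of order $\delta^\kappa$ of the cubes of each small size $\delta$. The error density is unknown, lies between fixed envelopes, and has all upper-tail moments. The sup-norm rate is the largest of $(\log n/n)^{\beta/(2\beta+d)}$, $n^{-(\beta-\gamma)/(2\beta+\kappa)}$, and $n^{-(\beta-\gamma)/(\beta+\gamma+d/2)}$. We prove this when $\kappa=0$ and $\beta+\gamma>d/2$, and when $\beta-\gamma>(d-\kappa)/2$, with $\gamma$ noninteger if $\kappa=0$. A sufficiently rough scale therefore restores the rate for uncensored data, although no conditional median is observed.

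KEY WORDS: Censored regression; Heteroscedasticity; Identification; Minimax rate; Self-similarity.

## 1. INTRODUCTION

The censored location-scale model is

$$y_i=\max\{\mu(x_i)+\sigma(x_i)\epsilon_i,\,0\},\tag{1}$$

where $x_i$ is a $d$-dimensional regressor and $\epsilon_i$ is independent of $x_i$ with median 0. The functions $\mu$ and $\sigma$ and the law of $\epsilon_i$ are unknown. Chen, Dahl, and Khan (2005), hereafter CDK, showed that

$$P(\mu(x_i)\ge0)>0\tag{2}$$

identifies $\mu$ on the whole support. They also observed, in their Remark 1, that $\mu$ is identified nowhere if it is negative everywhere. This excludes data in which most observations are censored at every regressor value, such as purchases of a rarely bought good.

The obstruction is that $\mu$ can be replaced by $\mu+c\sigma$. The replacement is admissible because CDK impose the same smoothness on both functions. Yet a location may be smooth while the dispersion around it has a kink, or varies irregularly over time or space. We ask whether such roughness can take the place of (2), and how accurately it allows $\mu$ to be estimated.

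To see why it might, take two regressor values with the same location and different scales. Plotted against each other, their uncensored quantiles lie on a line that meets the diagonal at $(\mu,\mu)$, even if that point is censored. When $\mu$ is smoother than $\sigma$, neighboring regressor values come close to this situation. The statistical difficulty is that the useful differences in scale are small, occur at unknown places, and can each be weaker than the noise. We construct an estimator that pools them, and prove a matching lower bound under the conditions of Section 3.2.

Earlier nonparametric work fixes the level of $\mu$ through an uncensored part of the conditional distribution or a support condition (Van Keilegom and Akritas 1999; Lewbel and Linton 2002; Heuchenne and Van Keilegom 2010). The closest precedent is Chen and Khan (2000), who took $\mu$ to be linear and used upper quantiles and multiplicative heteroscedasticity to cope with heavy censoring. Our identification argument uses the same algebra, with a Hölder space in place of the linear functions. That fine-scale variation in a regressor can overcome a smooth confounder is known in spatial statistics (Paciorek 2010; Datta and Stein 2025). Here that regressor is $\sigma$, which is unobserved and acts through an unknown error law. Minimax rates without censoring were given by Stone (1982) and, for location-scale models, by Zhao and Yang (2023). We know of no earlier rate for a nonparametric $\mu$ that is bounded away from the censoring point on the censored side.

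Section 2 characterizes identification. Section 3 presents the estimator and the two bounds, Section 4 works through an example, and Section 5 concludes. The rate results are proved in the Appendix.

## 2. IDENTIFICATION OF THE LOCATION FUNCTION

For $t>0$, let $C^t$ be the space of functions on $[0,1]^d$ whose derivatives up to order $\lceil t\rceil-1$ are bounded, those of the top order being Hölder with exponent $t-\lceil t\rceil+1$. Write $\|\cdot\|_{C^t}$ for its usual norm and $c_\alpha$ for the $\alpha$th quantile of $\epsilon_i$. The model in this section is defined by three conditions.

- I1. The support of $x_i$ is $[0,1]^d$. The disturbance is independent of $x_i$, has a positive density on $\mathbb R$, and has median 0.
- I2. The function $\sigma$ is continuous and positive.
- I3. The function $\mu$ belongs to $C^\beta$, for a given $\beta>0$.

**Theorem 1.** Under I1–I3, $\mu$ is identified everywhere if $\max\mu\ge0$ or $\sigma\notin C^\beta$. Otherwise it is identified nowhere.

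*Proof.* Let $(\mu',\sigma',\epsilon')$ satisfy I1–I3 and generate the same observed law. Choose $\alpha_1<\alpha_2$ so large that the corresponding conditional quantiles are positive everywhere in both structures. By continuity,

$$\mu+c_{\alpha_\ell}\sigma=\mu'+c'_{\alpha_\ell}\sigma'\quad\text{on }[0,1]^d,\qquad \ell=1,2.$$

Hence $\sigma'$ is a multiple of $\sigma$, and $\mu'=\mu+c\sigma$ for a constant $c$. Because $c\sigma=\mu'-\mu\in C^\beta$, we have $c=0$ whenever $\sigma\notin C^\beta$.

If $\mu(x_0)\ge0$, then the censoring probability at $x_0$ is at most $1/2$ in both structures, again by continuity. Both $\mu(x_0)$ and $\mu'(x_0)$ then equal the conditional median of $y_i$, so $c=0$.

Finally, let $\max\mu<0$ and $\sigma\in C^\beta$, and put $t=\min(-\mu/\sigma)>0$. For $|c|<t$, give $\epsilon'$ the density of $\epsilon_i-c$ on $(t-c,\infty)$. This ray starts at a positive point and has mass below $1/2$. The remaining mass can therefore be assigned a positive density that makes the median 0. The structure $(\mu+c\sigma,\sigma,\epsilon')$ generates the same observed law. ∎

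*Remark 1.* If $\beta>1$, one kink in $\sigma$ identifies $\mu$ on the whole support.

*Remark 2.* When $\sigma\notin C^\beta$, at most one of the latent quantile curves $\mu+c_\alpha\sigma$ lies in $C^\beta$. Assumption I3 says that this curve is the median, which is a substantive restriction.

## 3. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 3.1 Estimation Procedure

From here on, polynomials in $x$ have total degree less than $\beta$. We use two bandwidths $\delta\le h$, both reciprocals of integers, and partition $[0,1]^d$ into cells of side $h$.

The procedure maintains a fit $\tilde\mu$, polynomial on each cell, and a scale $\tilde\sigma$, constant on each cell. Its residuals are $R_i=(y_i-\tilde\mu(x_i))/\tilde\sigma(x_i)$. For uncensored observations,

$$R_i=e^{u(x_i)}\epsilon_i+b(x_i),\qquad u=\log(\sigma/\tilde\sigma),\quad b=(\mu-\tilde\mu)/\tilde\sigma.\tag{3}$$

The aim is to drive $b$ to 0. Suppose for a moment that $u$ and $b$ are constants, and that $\psi$ satisfies $E\psi'(R)=1$ and $E[R\psi'(R)]=0$. Then

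$$\frac{\partial}{\partial u}E\psi(R)=E[(R-b)\psi'(R)]=-b.\tag{4}$$

Thus the response of $\psi(R)$ to small changes in scale measures the error in location.

Let $D\psi(z)=z\psi'(z)$. Fix an integer $M$ and smooth, compactly supported functions $\phi_1,\dots,\phi_J$ that vanish at censored residuals. To *calibrate* on a subsample, with sample mean $\mathbb E_n$, choose $\psi\in\operatorname{span}(1,\phi_1,\dots,\phi_J)$ and $\chi\in\operatorname{span}(\phi_1,\dots,\phi_J)$ with the shortest coefficient vectors satisfying

$$\begin{aligned}&\mathbb E_n\psi'(R)=1,\qquad \mathbb E_nD^j\psi(R)=0\quad(0\le j\le M),\\ &\mathbb E_n\chi'(R)=0,\qquad \mathbb E_nD\chi(R)=1.\end{aligned}\tag{5}$$

Split the data into $5M+1$ subsamples of equal size, and use a fresh one for each operation below.

*Stage 1. Upper Quantiles.* In each cell compute sample quantiles $\hat q_1,\hat q_2$ at two uncensored levels $\alpha_1<\alpha_2$. Set $\tilde\mu=\hat q_1$ and $\tilde\sigma=\hat q_2-\hat q_1$. The scale is not updated again.

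*Stage 2. Local Correction.* Calibrate. In each cell fit a polynomial $\hat g$ to $\psi(R_i)$ by least squares, and replace $\tilde\mu$ by $\tilde\mu+\tilde\sigma\hat g$. This makes $b$ nearly constant.

*Stage 3. Global Correction.* Calibrate again. Let $\mathcal Q_\delta$ be the collection of cubes of side $2\delta$ in $[0,1]^d$ with vertices in $\delta\mathbb Z^d$. On $Q\in\mathcal Q_\delta$, compute residuals from the pieces of $\tilde\mu$ and $\tilde\sigma$ belonging to a cell that contains the center of $Q$, extended to all of $Q$. Give $L^2(Q)$ the uniform probability measure, and divide $Q$ into $K^d$ equal subcubes.

For values $V_i$ on a subsample, let $\bar V$ be the step function on $Q$ formed by their subcube means. Let $H_Q[V]$ be the residual from projecting $\bar V$ on the step functions obtained in the same way from $P(x_i)$, with $P$ polynomial. Define $H'_Q$ likewise on a second subsample, and put $Z_Q=H'_Q[\chi(R)]$. In the *thresholded version*, reset $Z_Q$ to 0 when $\|Z_Q\|<c_0\delta^\gamma$. Compute

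$$\hat b=-\frac{\sum_Q\langle H_Q[\psi(R)],Z_Q\rangle}{\sum_Q\langle H_Q[\chi(R)],Z_Q\rangle},\tag{6}$$

and replace $\tilde\mu$ by $\tilde\mu+\hat b\tilde\sigma$.

The estimator $\hat\mu$ is the fit after Stage 1 and $M$ rounds of Stages 2 and 3. If any step is undefined, set $\hat\mu=0$.

*Remark 3.* Equation (6) is a split-sample instrumental variables estimator (Angrist and Krueger 1995) of the derivative (4). The conditions with $j\ge2$ in (5) suppress nonlinear effects of the rough scale. They are a form of higher-order orthogonality (Waterman and Lindsay 1996; Mackey, Syrgkanis, and Zadik 2018; Bonhomme, Jochmans, and Weidner 2024), imposed here without a likelihood.

### 3.2 Asymptotic Properties

Fix $0<\gamma<\beta$, $\kappa\in[0,d]$, and $L\ge1$. Also fix positive continuous functions $f_-\le f_+$ with $\int(1+\max(z,0))^qf_+(z)\,dz<\infty$ for every $q\ge0$.

*Assumption A1 (Sampling).* The observations are iid from (1). The density of $x_i$ on $[0,1]^d$ lies in $[1/L,L]$.

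*Assumption A2 (Disturbance).* The disturbance is independent of $x_i$, has median 0, and has a density between $f_-$ and $f_+$.

*Assumption A3 (Smoothness).* $\|\mu\|_{C^\beta}\le L$, $\|\sigma\|_{C^\gamma}\le L$, and $\sigma\ge1/L$.

*Assumption A4 (Roughness).* For every integer $1/\delta\ge L$, at least $\delta^{\kappa-d}/L$ cubes $Q\in\mathcal Q_\delta$ satisfy

$$\inf_{P\text{ polynomial}}\|\sigma-P\|_{L^2(Q)}\ge\delta^\gamma/L.$$

*Assumption A5 (Range).* Either (a) $\kappa=0$ and $\beta+\gamma>d/2$, or (b) $\beta-\gamma>(d-\kappa)/2$.

*Assumption A6 (Bandwidths).* $h\asymp r_n^{1/\beta}$ and $\delta\asymp r_n^{1/(\beta-\gamma)}$, where

$$r_n=\max\left\{\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\ \ n^{-\frac{\beta-\gamma}{2\beta+\kappa}},\ \ n^{-\frac{\beta-\gamma}{\beta+\gamma+d/2}}\right\}.\tag{7}$$

Let $\mathcal P$ be the class of models satisfying A1–A4. It restricts neither the sign of $\mu$ nor the smoothness of the error density.

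*Remark 4.* The index $\kappa$ plays the role of the codimension of the set where $\sigma$ is rough. That set is unknown. For $\kappa=0$, A4 is a self-similarity condition of the kind used for adaptive confidence sets (Picard and Tribouley 2000; Giné and Nickl 2010). A kink along a hyperplane has $\gamma=\kappa=1$.

**Theorem 2.** Let A5 and A6 hold. Use the plain version of Stage 3 in case (a) and the thresholded version in case (b). There are choices of $\alpha_1,\alpha_2,M,K,c_0$, and $\phi_1,\dots,\phi_J$, depending only on the constants and envelopes that define $\mathcal P$, such that

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}P\big(\|\hat\mu-\mu\|_\infty>Cr_n\big)=0.$$

In case (a), the degree of roughness need not be known.

**Corollary 1.** Let $\kappa=0$, $0<\gamma_0\le\gamma_1<\beta$, and $\beta+\gamma_0>d/2$. A single estimator satisfies the conclusion of Theorem 2 for all $\gamma\in[\gamma_0,\gamma_1]$.

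The rate cannot be improved, provided the class is wide enough to contain the models used in the proof.

**Theorem 3.** Let A5 hold, with $\gamma$ noninteger if $\kappa=0$. Suppose that $f_-(z)\le e^{-z^2}/10$, $f_+(z)\ge e^{-z^2/4}$, and $L$ exceeds a constant depending on $(d,\beta,\gamma,\kappa)$. Let $\mathcal P_-\subset\mathcal P$ consist of the models with uniform regressors and $\mu\le-1/2$. Then, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mathcal P_-}P\big(\|\check\mu-\mu\|_\infty\ge cr_n\big)>0,$$

where the infimum is over all estimators.

*Remark 5.* The first term of (7) is the rate for uncensored data. The second is the cost of separating $\mu$ from $\mu+c\sigma$, and it remains even if $\sigma$ is known. The third is the cost of learning the fine structure of $\sigma$, and resembles the rate for quadratic functionals (Bickel and Ritov 1988). Under the conditions of Theorem 3, censoring every median costs nothing in rate exactly when

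$$\frac{\beta-\gamma}{\max(2\beta+\kappa,\ \beta+\gamma+d/2)}\ge\frac{\beta}{2\beta+d}.$$

## 4. ILLUSTRATION

Take $d=1$, $\beta=2$, normal errors, and $\mu(x)=x-2$, so that every conditional median is censored. With the scale $e^{.15x}$ used in the simulations of CDK, Theorem 1 shows that $\mu$ is not identified.

Now add $|x-t|$ to the scale, for an unknown $t\in(0,1)$. For small $\delta$, some interval in $\mathcal Q_\delta$ has $t$ in its middle half. There $\sigma$ is at distance of order $\delta$ from every linear function, so A4 holds with $\gamma=\kappa=1$. Examples with $\kappa=0$ are given by the lacunary series (A.6) in the Appendix. The minimax rates over the corresponding classes are as follows.

| Scale function | Rate for $\mu$ |
|---|---|
| Smooth | not identified |
| One kink | $n^{-1/5}$ |
| $\kappa=0$, $\gamma=1/2$ | $n^{-3/8}$ |
| $\kappa=0$, $\gamma\le2/5$ | $(\log n/n)^{2/5}$, as without censoring |

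## 5. CONCLUSIONS

An uncensored median is not needed when the location function is smoother than the scale. Roughness of the scale identifies the location, and under the conditions of Theorems 2 and 3 the minimax rate is (7).

Several cases are left open. We have not determined the rate outside A5, or for errors with polynomial upper tails. Our estimator also uses $\beta$ and the constants of the class, and we have not examined its finite-sample behavior. Confidence bands that remain valid when A4 fails would be a useful next step.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 2

Write $r=r_n$, $p=\lceil\beta\rceil$, $a=\min(\gamma,1)$, and $\eta=h^a$. Choose $M$ with $(M-1)a\ge\beta$, so that $\eta^{M-1}\lesssim r$. Assumption A6 gives

$$h^\beta\asymp r,\qquad \delta^\beta\asymp r\delta^\gamma,\qquad(\delta/h)^\beta\asymp\delta^\gamma,\qquad\sqrt{\frac{\log n}{nh^d}}\lesssim r\lesssim\eta,\tag{A.1}$$

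$$n^{-1}\lesssim r^2\delta^{2\gamma+\kappa},\qquad n^{-2}\delta^{-d}\lesssim r^2\delta^{4\gamma}.\tag{A.2}$$

By A5, $nh^d$ and $n\delta^d$ grow polynomially. Hence, with probability tending to 1, every cell and subcube contains a number of observations of the order of its expectation.

Each step is analyzed conditionally on earlier subsamples. There are finitely many steps, so we may fix an arbitrarily small failure probability for each and let the constants depend on it. All bounds are uniform over $\mathcal P$.

Choose $1-\int_{L^2}^\infty f_-<\alpha_1<\alpha_2<1$. Since $|\mu|/\sigma\le L^2$, the conditional quantiles at these levels are positive and bounded away from 0. The envelopes bound $c_{\alpha_1}$ and $c_{\alpha_2}$, and bound their difference away from 0. Rescale $\epsilon_i$ and $\sigma$ so that $c_{\alpha_2}-c_{\alpha_1}=1$. This changes A3 and A4 only through their constants. Let $B_0$ bound $|c_{\alpha_1}|$.

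Within a cell, the two conditional quantiles vary by $O(\eta)$, and the conditional densities near them are bounded below. Hoeffding's inequality, a union bound, and (A.1) show that after Stage 1,

$$\|u\|_\infty\lesssim\eta,\qquad\|b+c_{\alpha_1}\|_\infty\lesssim\eta.$$

For any current fit, define

$$\bar b=Eb(x_i),\qquad e=\|b\|_\infty+r,\qquad v=\|b-\bar b\|_\infty+r,$$

so that $r\le v\le2e$. Call the fit *admissible* if $\|b\|_\infty\le B_0+O(\eta)$ and $v=O(\eta)$. The Stage 1 fit is admissible.

Fix a constant $z_0>B_0+1+2\sup_{\mathcal P}\|\mu/\sigma\|_\infty$. For an admissible fit and large $n$, both the observed and the latent residual of a censored observation lie below $z_0$. We take the $\phi_j$ to be supported in $(z_0,\infty)$, so (3) may be used for all observations.

Let $\mathcal G$ be the set of laws of $s\epsilon+t$, where $\epsilon$ satisfies A2, $|t|\le B_0+1$, and $s$ ranges over a compact subset of $(0,\infty)$ containing the rescaling factors. The laws in A2 form a tight, weakly closed set, so $\mathcal G$ is weakly compact.

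**Lemma A.1.** There are $\phi_1,\dots,\phi_J\in C_c^\infty(z_0,\infty)$ such that the matrix with rows $(E\phi_l'(Z))_l$ and $(ED^j\phi_l(Z))_l$, $1\le j\le M$, has full row rank, with least singular value bounded below over all laws of $Z$ in $\mathcal G$.

*Proof.* Fix a law. We first show that the $M+1$ functionals are linearly independent on $C_c^\infty(z_0,\infty)$. Suppose that $a_0E\phi'(Z)=E[S(D)\phi(Z)]$ for all such $\phi$, where $S$ is a univariate polynomial of degree at most $M$ with $S(0)=0$.

Apply this to $\phi(z)=z^q\zeta(z)$, where $\zeta$ is smooth, vanishes below $z_0+1/2$, and equals 1 above $z_0+1$. This is justified by a cutoff and dominated convergence, because all upper-tail moments are finite. With $m_q=E[Z^q1\{Z>z_0+1\}]$, we obtain

$$a_0q\,m_{q-1}=S(q)m_q+O\big(q^M(z_0+1)^q\big).$$

Since $Z$ is unbounded above, $m_q^{1/q}\to\infty$, and $m_{q-1}/m_q\le m_q^{-1/q}\to0$. If $S\ne0$, then $|S(q)|\gtrsim q$ and $S(q)m_q$ dominates the other two terms, which is impossible. So $S=0$, and the display then forces $a_0=0$.

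Thus finitely many test functions give full row rank at the fixed law. The entries are weakly continuous, so the same functions work in a neighborhood. A finite cover of $\mathcal G$ completes the proof. ∎

For the calibrated functions, put $g(u,t)=E\psi(e^u\epsilon_i+t)$ and $k(u,t)=E\chi(e^u\epsilon_i+t)$.

**Lemma A.2.** For an admissible fit, the coefficients of $\psi$ and $\chi$ are bounded. On any rectangle $|u|\le C\eta$, $|t-\bar b|\le Cv$,

$$g=t-\bar b+O(\eta e+r),\qquad \partial_ug=-\bar b+O(v+\eta e),\qquad\partial_uk=1+O(\eta).$$

*Proof.* The sample version of the matrix in Lemma A.1 is within $o_p(1)$ of its value at $Z=\epsilon_i+\bar b$. The condition with $j=0$ in (5) can be met by the constant term of $\psi$. Hence the coefficients are bounded, and so are the derivatives of $g$ and $k$ of any fixed order. The equations (5) hold in the population up to $O_p(n^{-1/2})=o_p(r)$.

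Enlarge the rectangle to contain all values of $(u(x_i),b(x_i))$. Below, "mean" refers to the law of this pair. The function $\partial_tg$ has mean $1+O(r)$ and oscillates by $O(\eta)$, so $\partial_tg=1+O(\eta)$. Also,

$$E(D^j\psi)(e^u\epsilon_i+t)=(\partial_u+t\partial_t)^jg=\partial_u^jg+O(|t|).$$

By (5), the mean of $\partial_u^jg$ is $O(e)$ for $1\le j\le M$. Let $A_j$ be the supremum of $|\partial_u^jg|$ on the rectangle. The oscillation of $\partial_u^jg$ is $O(\eta A_{j+1}+v)$, and therefore

$$A_j\lesssim e+\eta A_{j+1}\quad(1\le j\le M),\qquad A_{M+1}\lesssim1.$$

It follows that $A_1+A_2\lesssim e+\eta^{M-1}\lesssim e$.

Now $g-t$ has oscillation $O(\eta A_1+\eta v)=O(\eta e)$ and mean $-\bar b+O(r)$, which proves the first claim. The oscillation of $\partial_ug$ is $O(\eta e+v)$, and the mean of $\partial_ug+t\partial_tg$ is $O(r)$. This proves the second. Finally, $\partial_uk=E[D\chi]-tE[\chi']$, with both functions evaluated at $e^u\epsilon_i+t$. These expectations oscillate by $O(\eta)$ and have means $1+O(r)$ and $O(r)$. ∎

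**Lemma A.3.** For an admissible fit, Stage 2 replaces $b$ by $\bar b+O(\eta e+r)$.

*Proof.* The rescaled Gram matrices in all cells are well conditioned with probability tending to 1. The fit is then a linear smoother that reproduces polynomials and has weights $O(1/(nh^d))$. By Hoeffding's inequality and (A.1), its stochastic error is uniformly $O(r)$.

By Lemma A.2, the regression function is $b-\bar b+O(\eta e+r)$. On each cell, $b$ is within $O(h^\beta)$ of a polynomial. Hence $\hat g=b-\bar b+O(\eta e+r)$, and the new error is $b-\hat g$. ∎

**Lemma A.4.** For an admissible fit, Stage 3 gives $\hat b=\bar b+O_p(v+\eta e)$.

*Proof. Conditional means.* Fix $Q$. Let $P_\mu$ and $P_\sigma$ be the Taylor polynomials of $\mu$ and $\sigma$ at its center, and put $P_b=(P_\mu-\tilde\mu)/\tilde\sigma$. On the cell used for $Q$, we have $P_b-\bar b=O(v)$. By equivalence of norms on polynomials, the same holds on $Q$, and the derivatives of $P_b$ of order $j\ge1$ are $O(vh^{-j})$. On $Q$ we also have $b=P_b+O(\delta^\beta)$ and $\sigma=P_\sigma+O(\delta^\gamma)$. In particular, censored residuals on $Q$ still lie below $z_0$.

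Let $G(s,t)=g(\log s,t)$. The mean value theorem and Lemma A.2 give

$$G(\sigma/\tilde\sigma,b)=G(P_\sigma/\tilde\sigma,P_b)-\bar b\,\frac{\sigma-P_\sigma}{\tilde\sigma}+O\big((v+\eta e)\delta^\gamma+\delta^\beta\big).$$

The $p$th derivatives in $x$ of the first term on the right are $O(1+vh^{-p})$. By (A.1), that term is within $O(\delta^p+v(\delta/h)^p)=O(v\delta^\gamma)$ of a polynomial. The same argument applies to $k$. Thus on $Q$,

$$\begin{aligned}E[\psi(R)\mid x]&=\text{polynomial}-\bar b\,\sigma/\tilde\sigma+O((v+\eta e)\delta^\gamma),\\E[\chi(R)\mid x]&=\text{polynomial}+\sigma/\tilde\sigma+O(\eta\delta^\gamma).\end{aligned}$$

Condition on the regressors in both subsamples, and put $U_Q=H_Q[\psi(R)+\bar b\chi(R)]$. Since $H_Q$ annihilates polynomials,

$$\|EU_Q\|\lesssim(v+\eta e)\delta^\gamma,\qquad \hat b-\bar b=-\frac{\sum_Q\langle U_Q,Z_Q\rangle}{\sum_Q\langle H_Q[\chi(R)],Z_Q\rangle}.\tag{A.3}$$

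Let $w_Q$ be the residual from the $L^2(Q)$ projection of $\sigma/\tilde\sigma$ on polynomials. Then $\|w_Q\|\lesssim\delta^\gamma$. Choose $c_0$ so that $\|w_Q\|\ge2c_0\delta^\gamma$ on the cubes counted in A4.

On a subcube, $\sigma-P_\sigma$ oscillates by $O(K^{-a}\delta^\gamma)$. Also, $\|\bar P-P\|\lesssim\|P\|/K$ for every polynomial $P$. Hence the projections on polynomials and on their step versions differ by $O(1/K)$ in operator norm, and

$$\|EH_Q[\chi(R)]-w_Q\|\le(C_1K^{-a}+O(\eta))\delta^\gamma.\tag{A.4}$$

The same holds for $H'_Q$. The constant $C_1$ depends only on the class, so we can fix $K$ to make the right side as small a multiple of $\delta^\gamma$ as we need.

Each of $U_Q$, $H_Q[\chi(R)]$, and $H'_Q[\chi(R)]$ has mean squared deviation $O(1/(n\delta^d))$. Each cube overlaps boundedly many others, and terms from nonoverlapping cubes are independent.

*Case (a).* Divide both sums in (A.3) by $|\mathcal Q_\delta|\asymp\delta^{-d}$. By independence of the two subsamples, the numerator has mean $O((v+\eta e)\delta^{2\gamma})$. By A4 and (A.4), the denominator has mean of exact order $\delta^{2\gamma}$. By (A.2), both have variance at most a constant times

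$$\delta^d\left\{\frac{\delta^{2\gamma}}{n\delta^d}+\frac1{(n\delta^d)^2}\right\}\lesssim r^2\delta^{4\gamma}.\tag{A.5}$$

Chebyshev's inequality proves the claim, because $r\le v$.

*Case (b).* Here $\delta\gtrsim n^{-1/(2\beta+\kappa)}$ and $2\beta+\kappa>2\gamma+d$, so $n\delta^{d+2\gamma}$ grows polynomially. By Hoeffding's inequality, $H_Q[\chi(R)]$ and $H'_Q[\chi(R)]$ are within $o_p(\delta^\gamma)$ of their means, uniformly in $Q$.

By (A.4), the set $\mathcal S$ of retained cubes contains those counted in A4, so $|\mathcal S|\gtrsim\delta^{\kappa-d}$. On $\mathcal S$ we have $\|Z_Q\|\asymp\delta^\gamma$ and $\langle H_Q[\chi(R)],Z_Q\rangle\gtrsim\delta^{2\gamma}$. Given the second subsample, $|\mathcal S|^{-1}\sum_Q\langle U_Q,Z_Q\rangle$ has mean $O((v+\eta e)\delta^{2\gamma})$. Its variance is at most a constant times

$$\frac{\delta^{2\gamma}}{|\mathcal S|\,n\delta^d}\lesssim\frac{\delta^{2\gamma-\kappa}}n\lesssim r^2\delta^{4\gamma}.$$

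Chebyshev's inequality again proves the claim. ∎

Consider a round that starts from an admissible fit with error $e$. After Stage 2 the fit is admissible, its error is $O(e)$, and $v=O(\eta e+r)$. After Stage 3 its error is $O(\eta e+r)$, so it is again admissible. Initially $e=O(1)$. After $M$ rounds, $e=O(\eta^M+r)=O(r)$. Since $\mu-\hat\mu=\tilde\sigma b$, Theorem 2 follows. ∎

### A.2 Proof of Corollary 1

Choose $M$ and $K$ to work for all $\gamma\in[\gamma_0,\gamma_1]$. On half of the data, use the bandwidths for $\gamma_1$ to run Stage 1, calibrate, and compute the denominator of (6). Let $T$ be this denominator divided by $|\mathcal Q_\delta|$.

Because $\delta^{\gamma_1}\le\delta^\gamma$, the expansion for $\chi$ and the bounds (A.4) and (A.5) still hold at the true $\gamma$, with $r$ the rate for $\gamma_1$. Hence $T\asymp\delta^{2\gamma}$ with probability tending to 1. The estimate $\hat\gamma=\log T/(2\log\delta)$, truncated to $[\gamma_0,\gamma_1]$, then satisfies $|\hat\gamma-\gamma|\lesssim1/\log n$.

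The bandwidths computed from $\hat\gamma$ are therefore within constant factors of those in A6. Apply Theorem 2 conditionally to the other half of the data. ∎

### A.3 Proof of Theorem 3

*Rough scales.* Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$, and let $\omega_Q$ be its affine copy on a cube $Q$. Let $B$ be a large integer and $\delta_j=B^{-j}$. For each $j\ge1$ select a family $\mathcal D_j$ of $\lceil\delta_j^{\kappa-d}\rceil$ cubes from the grid of side $\delta_j$. If $\kappa>0$, choose the families to be mutually disjoint. This is possible because their total volume is at most $2\sum_j\delta_j^\kappa<1$. For signs $\xi_Q=\pm1$, put

$$\sigma=1+\lambda\sum_{j\ge1}\delta_j^\gamma\sum_{Q\in\mathcal D_j}\xi_Q\omega_Q,\tag{A.6}$$

with $\lambda$ so small that all partial sums lie in $[3/4,5/4]$.

These functions are uniformly bounded in $C^\gamma$. For $\kappa>0$ this follows from the disjoint supports. For $\kappa=0$, the increment over a distance $s$ of a derivative of order $\lfloor\gamma\rfloor$ is at most

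$$C\sum_j\delta_j^{\gamma-\lfloor\gamma\rfloor}\min(1,s/\delta_j)\lesssim s^{\gamma-\lfloor\gamma\rfloor},$$

because $\gamma$ is not an integer.

On $Q\in\mathcal D_j$, level $j$ is at distance $c_\omega\lambda\delta_j^\gamma$ from the polynomials, with $c_\omega>0$. The finer levels sum to $O(\lambda B^{-\gamma}\delta_j^\gamma)$. The coarser levels are within $O(\lambda B^{\gamma-p}\delta_j^\gamma)$ of a polynomial, where $p=\lceil\beta\rceil>\gamma$. For large $B$, the distance of $\sigma$ from the polynomials on $Q$ is thus at least $c_\omega\lambda\delta_j^\gamma/2$.

If $\delta_j\le\delta<B\delta_j$, each such cube lies in a member of $\mathcal Q_\delta$, and each member contains at most $(2B)^d$ of them. So for large $L$, every choice of signs satisfies A3 and A4.

*The first term of (7).* Fix the signs and take normal errors. Let $\mu$ equal $-1$ plus a bump of height $c_1h^\beta$ in one of $h^{-d}$ cells, where $h\asymp(\log n/n)^{1/(2\beta+d)}$ and $c_1$ is small. Even for the latent data, the pairwise Kullback–Leibler divergences are $O(c_1^2\log n)$. Fano's inequality gives the bound, as in Stone (1982).

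*Two hypotheses.* Fix a level $\delta=\delta_{j_0}$ and write $\sigma=\sigma_1+\sigma_2$. Here $\sigma_1$ consists of the constant and the levels $j<j_0$, with all signs positive. Then

$$\|\sigma_1\|_{C^\beta}\lesssim\delta^{\gamma-\beta},\qquad\|\sigma_2\|_\infty\lesssim\delta^\gamma,\qquad\|\sigma_2\|_{L^2}\lesssim\delta^{\gamma+\kappa/2}.$$

Let $\theta=c_1\delta^{\beta-\gamma}$. Under the null hypothesis, $\mu=-1$ and $\epsilon_i\sim N(0,1)$. Under the alternative, $\mu=-1-\theta\sigma_1$, and $\epsilon_i$ has the $N(\theta,1)$ density, altered by $O(\theta)$ on $[-1/2,1/2]$ to make its median 0.

For large $n$ both models belong to $\mathcal P_-$, and their locations differ by at least $3\theta/4$ everywhere. The alteration affects only censored values, because $-\mu/\sigma\ge4/5$. Hence the observations are distributed as the positive parts of

$$y_i^*=-1+t\sigma_2(x_i)+\sigma(x_i)N_i,\qquad N_i\sim N(0,1),\tag{A.7}$$

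with $t=0$ or $t=\theta$. By Le Cam's lemma, a lower bound of order $\theta$ follows if these two laws, or mixtures of them over the signs in $\sigma_2$, are at total variation distance bounded away from 1.

*The second term.* Fix the signs and take $\delta\asymp n^{-1/(2\beta+\kappa)}$. The Kullback–Leibler divergence in (A.7) is $O(n\theta^2\delta^{2\gamma+\kappa})=O(c_1^2)$, and $\theta\asymp n^{-(\beta-\gamma)/(2\beta+\kappa)}$.

*The third term.* Under A5 this term exceeds the second only if $\kappa=0$ and $\beta-\gamma<d/2<\beta+\gamma$. Take $\delta\asymp n^{-1/(\beta+\gamma+d/2)}$ and make the signs in $\sigma_2$ independent and uniform. We compare the two mixtures cube by cube, a strategy used by Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009).

Given the regressors, both mixtures factor over the grid cubes of side $\delta$. With probability tending to 1, each cube has $m\lesssim n\delta^d$ observations. With $\tau=\delta^\gamma$, this gives $m\tau^2\lesssim\delta^{d/2+\gamma-\beta}\to0$.

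In one cube, put $\varrho_i=\sigma_2(x_i)/\sigma_1(x_i)$. These variables have mean 0 and are $O(\tau)$, and

$$z_i=(y_i^*+1)/\sigma_1(x_i)=t\varrho_i+(1+\varrho_i)N_i.$$

Let $\ell(z;\nu,s)$ be the density of $N(\nu,(1+s)^2)$ relative to the standard normal law $\Phi$. The mixture has density $\Lambda_t=E_\xi\prod_i\ell(z_i;t\varrho_i,\varrho_i)$ relative to $\Phi^{\otimes m}$.

The function $\varrho\mapsto\log\ell(z;t\varrho,\varrho)$ vanishes at 0 and has second derivative $O(1+z^2)$. Since $E\varrho_i=0$, Jensen's inequality gives

$$1/\Lambda_t\le\prod_iW(z_i),\qquad W(z)=\exp\{C\tau^2(1+z^2)\}.$$

Define

$$\Gamma(\nu,s,\nu',s')=\int\ell(z;\nu,s)\,\ell(z;\nu',s')\,W(z)\,d\Phi(z).$$

For small $\tau$, this function has bounded derivatives of each fixed order near the origin. Replacing $W$ by 1 changes it and its first derivatives by $O(\tau^2)$. The resulting integral equals 1 whenever $(\nu,s)=0$ or $(\nu',s')=0$. For arguments of size $O(\tau)$, it follows that

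$$\Gamma=1+O(\tau^2),\qquad\partial_\nu\Gamma=O(\tau),\qquad\partial_{\nu'}\Gamma=O(\tau).$$

With $(\varrho_i')$ an independent copy of $(\varrho_i)$, the Fisher information for $t$ satisfies

$$I_t=\int\frac{(\partial_t\Lambda_t)^2}{\Lambda_t}\,d\Phi^{\otimes m}\le\partial_t\partial_{t'}\,E\prod_i\Gamma(t\varrho_i,\varrho_i,t'\varrho_i',\varrho_i')\Big|_{t'=t}.$$

Each term in which the two derivatives fall on different factors is $O(\tau^4)$. When both fall on factor $i$, the other factors multiply to $1+O(m\tau^2)$, and the term equals

$$E\big[\varrho_i\varrho_i'\,\partial_\nu\partial_{\nu'}\Gamma(t\varrho_i,\varrho_i,t\varrho'_i,\varrho'_i)\big]+O(m\tau^4).$$

Because $\varrho_i$ and $\varrho_i'$ are independent and centered, the derivative inside this expectation may be replaced by its mixed difference in $(\varrho_i,\varrho_i')$ about $(0,0)$. That difference is $O(\tau^2)$. Altogether, $I_t\lesssim m^2\tau^4$.

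The squared Hellinger distance between $t=0$ and $t=\theta$ is at most $\theta^2\sup_tI_t$ in each cube. Summing over the cubes gives

$$C\delta^{-d}\theta^2(n\delta^d)^2\delta^{4\gamma}=Cc_1^2n^2\delta^{2\beta+2\gamma+d}=O(c_1^2).$$

This is small for small $c_1$, and $\theta\asymp n^{-(\beta-\gamma)/(\beta+\gamma+d/2)}$. ∎
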